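# The cost of hot starts in proximal-stabilized semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**
The Proximal-Stabilized Interior Point Method for Semidefinite Programming (PS-SDP-IPM) of Cipolla and Gondzio solves each proximal sub-problem by damped Nesterov–Todd steps, starting from the output of the previous one. We determine what this can cost. Near a strictly complementary pair, such steps, kept in the wide neighbourhood and subject to sufficient decrease, need $\Omega(\theta^2/\mu)$ iterations to turn the dominant eigenspace by an angle $\theta$ from barrier parameter $\mu$. Two consequences follow. First, for fixed parameters and initial barrier parameter one, the worst-case complexity of the inner solver is $\Theta(n^2+n\ln(1/\varepsilon))$. Second, suppose that a hot start retains the dual slack and that the neighbourhood is widened just enough to contain it. Then, for all parameters and every initial point, there is a strictly feasible $2\times2$ problem with a unique, strictly complementary solution on which the $k$-th sub-problem takes $\exp(\Theta(k^2))$ iterations. A cold start takes $O(k)$. These results concern the algorithm analysed by Cipolla and Gondzio, not its predictor-corrector implementation.

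**Keywords** Semidefinite programming · Interior point method · Proximal point method · Warm start · Lower bounds

**Mathematics Subject Classification** 90C22 · 90C51 · 90C60

## 1 Introduction

Primal–dual regularization protects Interior Point Methods (IPMs) for Semidefinite Programming (SDP) from ill-conditioned linear algebra. If it is derived from the Proximal Point Method (PPM) [16], its parameters may stay fixed, but a whole sequence of sub-problems has to be solved. The cost of the scheme then depends both on the complexity of one solve and on how much each solve helps the next. This work studies the limits of both.

### 1.1 Motivations and problem statement

For $h\ge0$ and $(\mathcal AX)_i=A_i\bullet X$, $i=1,\dots,m$, consider

$$\min_{X\in\mathcal S^n}\ \tfrac h2X\bullet X+C\bullet X\quad\text{s.t.}\quad\mathcal AX=b,\quad X\succeq0.\tag{1}$$

A *solution* is a triple $(X,y,S)$ with $\mathcal AX=b$, $S=hX+C-\mathcal A^Ty$, $X,S\succeq0$ and $XS=0$. It is *strictly complementary* if $X+S\succ0$.

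PS-SDP-IPM [4] applies an inexact PPM to (1) and solves the sub-problems by an infeasible long-step IPM with the Nesterov–Todd (NT) direction. Two statements are made in [4] about its cost. Theorem 4 there bounds one inner solve by $O(n^2\ln(1/\varepsilon))$ iterations. Section 4 there argues heuristically that a hot-started sub-problem should need a non-increasing number of iterations, because consecutive proximal points approach each other. The argument is adapted from the quadratic programming case [3].

We ask how far the first statement can be improved and whether the second can be proved.

### 1.2 Contribution and related literature

Both answers come from one observation. The eigenvectors of an SDP iterate generally have to turn, and a damped NT step pays for the square of the angle out of the complementarity gap, which is never replenished. Theorem 2 makes this precise near a strictly complementary pair. It uses neither the linear equations of the problem nor the maximality of the step, so it also applies to unregularized methods. We derive the following.

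- With fixed parameters and $\mu^0=1$, the product $n^2\ln(1/\varepsilon)$ can be replaced by the sum $n^2+n\ln(1/\varepsilon)$ (Theorem 1). Both terms are attained (Theorem 3).
- Suppose that the outer iterates converge linearly to a strictly complementary solution, more slowly than the inner tolerance, and that the eigenspaces turn in proportion to the outer steps. Then the hot-started solver of Sect. 2.3 needs $\exp(\Theta(k^2))$ iterations for sub-problem $k$ (Theorem 4).
- For all parameters and every initial point, these hypotheses hold on some $2\times2$ problem with orthonormal constraints. There, accuracy $\varepsilon$ costs $\exp(\Theta(\ln^2(1/\varepsilon)))$ inner iterations with hot starts and $O(\ln^2(1/\varepsilon))$ with cold starts (Theorem 5).

For unregularized SDP, long-step NT methods need $O(n\ln(1/\varepsilon))$ iterations from a feasible point [12] and $O(n^2\ln(1/\varepsilon))$ from a suitably large infeasible one [15]. A polynomial bound with vanishing regularization is proved in [14]. Our step-size estimate follows the standard pattern of [11, 12], also used in [4, 5].

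Classical lower bounds concern linear programs: see [18] for $\Omega(n^{1/3})$ iterations of long-step methods, and [1, 7] for central paths with many turns. Counting steps by length in a barrier metric is the viewpoint of [13]. We bound a sum of *squared* lengths, which is why we obtain $\theta^2/\mu$ rather than $\theta/\sqrt\mu$.

It is well known that a nearly optimal iterate can be a poor warm start. Conditions under which a perturbation of the data can be absorbed are given in [9, 20] for linear programming, in [19] for SDP and in [10] for second-order cone programming. We are not aware of an earlier lower bound of order $\theta^2/\mu$ for SDP, or of an analysis of how the loss compounds over successive hot starts.

### 1.3 Notation

The symbol $\|\cdot\|$ denotes the Frobenius or Euclidean norm, and the induced norm for linear maps between such spaces. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. The $E_{ij}$ are the matrix units, and $[Z]_+$ is the projection of $Z$ onto the positive semidefinite cone.

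We write $z=(X,y)$, $w=(X,y,S)$ and $\mu=X\bullet S/n$. For $\rho,\delta>0$ we put $\Sigma z=(\rho X,\delta y)$ and $\|z\|_\Sigma^2=\rho\|X\|^2+\delta\|y\|^2$. Outer iterates carry a subscript $k$ and inner iterates a superscript $j$. The letters $K$ and $\kappa$ denote positive constants whose values may change from line to line.

## 2 Computational framework

In this section we recall the method of [4] and fix the details that our analysis requires.

### 2.1 Proximal sub-problems

For a *centre* $c=(X_c,y_c)$, define the residual $r(w;c)=(r_d,r_p)$ by

$$r_d=hX+C-\mathcal A^Ty-S+\rho(X-X_c),\qquad r_p=\mathcal AX-b+\delta(y-y_c).\tag{2}$$

The sub-problem asks for $r(w;c)=0$, $X,S\succeq0$ and $XS=0$. It has a unique solution $\mathcal Q(c)$, whose $z$-part is the proximal point $\mathcal P(c)$. The map $\mathcal P$ is firmly nonexpansive in $\|\cdot\|_\Sigma$ [16], and so $\mathcal Q$ is Lipschitz.

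The natural residual is $\varphi(z;c)=(X-[X-S-r_d]_+,\,r_p)$, which does not depend on $S$. The sub-problem is a variational inequality with a Lipschitz, strongly monotone map. Hence, by [8, Th. 2.3.3] and the Lipschitz continuity of $\varphi$,

$$\tau^{-1}\|\varphi(z;c)\|\le\|z-\mathcal P(c)\|\le\tau\|\varphi(z;c)\|,\tag{3}$$

where $\tau$ depends only on $h,\rho,\delta,\|\mathcal A\|$. In particular, the error bound postulated in [4, Remark 1] holds.

**Lemma 1** *Let $X,S\succeq0$ and $r=r(w;c)$. Then*

$$\|w-\mathcal Q(c+\Sigma^{-1}r)\|\le K\sqrt{n\mu},\qquad\|w-\mathcal Q(c)\|\le K(\sqrt{n\mu}+\|r\|),$$

*where $K$ depends only on $h,\rho,\delta,\|\mathcal A\|$.*

*Proof* Both $w$ and $\bar w=\mathcal Q(c+\Sigma^{-1}r)$ have zero residual for the centre $c+\Sigma^{-1}r$. Subtraction gives $S-\bar S=(h+\rho)(X-\bar X)-\mathcal A^T(y-\bar y)$ and $\mathcal A(X-\bar X)=-\delta(y-\bar y)$. Therefore
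$$\|z-\bar z\|_\Sigma^2\le(X-\bar X)\bullet(S-\bar S)\le X\bullet S.$$
This yields the first bound. The second follows because $\mathcal Q$ is Lipschitz. □

### 2.2 The inner solver

For $X,S\succ0$, let $W\succ0$ satisfy $WSW=X$, and put

$$V=W^{-1/2}XW^{-1/2}=W^{1/2}SW^{1/2},\quad D_X=W^{-1/2}\Delta XW^{-1/2},\quad D_S=W^{1/2}\Delta SW^{1/2}.$$

The matrices $V^2$ and $XS$ have the same eigenvalues. The inexact NT direction [4, 17] is the unique solution of

$$(h+\rho)\Delta X-\mathcal A^T\Delta y-\Delta S=-r_d,\qquad\mathcal A\Delta X+\delta\Delta y=-r_p+\zeta,\tag{4}$$

$$D_X+D_S=\sigma\mu V^{-1}-V.\tag{5}$$

The parameters satisfy $0<\sigma<\bar\sigma<1$, $0<\underline\gamma<1<\bar\gamma$ and $\gamma_p,\gamma_d>0$. The error satisfies $\|\zeta\|\le C_{\rm in}n\mu$, where $\gamma_pC_{\rm in}<\sigma$. The neighbourhood is defined by

$$X,S\succ0,\qquad\underline\gamma\mu\le\lambda_i(XS)\le\bar\gamma\mu\quad(i=1,\dots,n),\tag{N1}$$

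$$\gamma_p\|r_p\|\le n\mu,\qquad\gamma_d\|r_d\|\le n\mu.\tag{N2}$$

A step $\alpha\in(0,1]$ is *admissible* if $w^+=w+\alpha\Delta w$ satisfies (N1), (N2) and

$$\mu^+\le(1-(1-\bar\sigma)\alpha)\mu.\tag{N3}$$

**Algorithm 1** Start at a point satisfying (N1) and (N2). At each iteration, solve (4)–(5) and take an admissible step that is at least half the supremum of the admissible steps.

This includes the maximal step used in [4]. We omit the exit of [4] for a direction that points exactly at the solution, since the resulting boundary point cannot serve as a hot start.

### 2.3 The outer loop

The statement in [4] leaves two details open: the initial slack of a hot start, and how that start is made to satisfy (N2). We carry the slack over, and we widen (N2) only as much as necessary. Remark 2 shows that some widening cannot be avoided. Let $\sigma_r\in(0,1)$ and $\tau_1>0$.

**Algorithm 2** (PS-SDP-IPM) Take $w_0$ satisfying (N1). For $k=0,1,\dots$:

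1. Put $r_k=r(w_k;z_k)$. Let $\ell_k$ be the larger of the norms of its two components, and set $\gamma_k=\min\{1,n\mu_k/\ell_k\}$.
2. Run Algorithm 1 from $w_k$ with centre $z_k$, $\gamma_p=\gamma_d=\gamma_k$ and $C_{\rm in}=0$.
3. Let $w_{k+1}$ be the first inner iterate satisfying the test [4, (18)]:
$$\|\varphi(z;z_k)\|<\tau_1^{-1}\sigma_r^k\min\{1,\|z-z_k\|\}.\tag{6}$$

We denote by $N_k$ the number of inner iterations in call $k$.

## 3 An upper bound for the inner solver

In this section we separate the cost of infeasibility from the cost of accuracy. Put $\beta=\bar\gamma+1/\underline\gamma$. For $\sigma\in[0,1]$, (5) and (N1) give

$$\|D_X+D_S\|^2=\sum_i\frac{(\sigma\mu-\lambda_i(XS))^2}{\lambda_i(XS)}\le\beta n\mu.\tag{7}$$

**Theorem 1** *Let $\Gamma^2=1/(\rho\gamma_d^2)+4/(\delta\gamma_p^2)$. After $N$ iterations of Algorithm 1,*

$$N\le K\left(n\ln\frac{\mu^0}{\mu^N}+\Gamma^2n^2\mu^0\right),$$

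*where $K$ depends only on $\sigma,\bar\sigma,\underline\gamma,\bar\gamma$ and $\sigma-\gamma_pC_{\rm in}$.*

*Proof* By (4),

$$D_X\bullet D_S=\Delta X\bullet\Delta S=h\|\Delta X\|^2+\|\Delta z\|_\Sigma^2+r_d\bullet\Delta X+(r_p-\zeta)^T\Delta y.\tag{8}$$

Completing the squares and using (N2), we get $D_X\bullet D_S\ge-\Gamma^2n^2\mu^2/4$. Together with (7), this gives

$$\mathcal E:=\|D_X\|^2+\|D_S\|^2\le\beta n\mu+\Gamma^2n^2\mu^2/2.$$

The symmetric part of $(V+\alpha D_X)(V+\alpha D_S)$ is

$$H(\alpha)=(1-\alpha)V^2+\alpha\sigma\mu I+\tfrac{\alpha^2}2(D_XD_S+D_SD_X),$$

and its trace is $n\mu^+$. The norm and the absolute trace of the last term are at most $\alpha^2\mathcal E/2$. The new residuals are $(1-\alpha)r_d$ and $(1-\alpha)r_p+\alpha\zeta$.

Consequently, the quantities $\lambda_n(H)-\underline\gamma\mu^+$ and $\bar\gamma\mu^+-\lambda_1(H)$, and the slacks in (N2) and (N3), are all at least $\alpha\kappa_0\mu-\alpha^2\bar\gamma\mathcal E$, where

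$$\kappa_0=\min\{\sigma(1-\underline\gamma),\ \sigma(\bar\gamma-1),\ \sigma-\gamma_pC_{\rm in},\ \bar\sigma-\sigma\}.$$

For $0<\alpha\le\min\{1,\kappa_0\mu/(\bar\gamma\mathcal E)\}$ they are nonnegative, and $H(\alpha)\succ0$. Thus $X^+S^+$ is nonsingular throughout this interval, and $X^+,S^+\succ0$ by continuity. The eigenvalues of $X^+S^+$ are then real, so they lie between the extreme eigenvalues of $H(\alpha)$. All these steps are therefore admissible.

It follows that the step taken satisfies $1\le K\alpha(n+\Gamma^2n^2\mu)$. By (N3), $(1-\bar\sigma)\alpha\le\ln(\mu/\mu^+)$ and $(1-\bar\sigma)\alpha\mu\le\mu-\mu^+$. Summing over the iterations completes the proof. □

*Remark 1* The bound does not involve $\|\mathcal A\|$. Its proof also avoids the inequality $\|H_P(M)\|\le\|M\|$ of [4, Lemma 2], where $H_P(M)$ is the symmetric part of $PMP^{-1}$. That inequality fails for $M=E_{12}$ and $P=\operatorname{diag}(2,1)$. Theorem 1 shows that the conclusion of [4, Th. 4] is nevertheless valid.

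## 4 The cost of turning the eigenspaces

In this section we prove the lower bound used in the rest of the work. Equations (4) and condition (N2) play no role here.

**Definition 1** A *damped NT sequence* consists of pairs $(X^j,S^j)$ satisfying (N1), with
$$(X^{j+1},S^{j+1})=(X^j,S^j)+\alpha_j(\Delta X^j,\Delta S^j),\qquad\alpha_j\in(0,1].$$
Each direction satisfies (5) for some $\sigma_j\in[0,1]$, and each step satisfies (N3).

We allow the whole sequence to be block diagonal, with a leading block of order $p$ marked by the subscript $b$. The choice $p=n$ imposes no structure. The symbol $\mu$ always refers to the full matrices.

**Lemma 2** *Every such sequence satisfies $\sum_j\alpha_j^2\|D_{X,b}^j\|^2\le Bp\mu^0$, where $B=2\bar\gamma+(\beta+2)/(1-\bar\sigma)$.*

*Proof* The matrices $W$ and $V$ are block diagonal, so (5) holds on the block. For $g=X_b\bullet S_b$ it gives

$$g^+=(1-\alpha)g+\alpha\sigma p\mu+\alpha^2D_{X,b}\bullet D_{S,b}.$$

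As in (7), $\|D_{X,b}+D_{S,b}\|^2\le\beta p\mu$. Hence

$$\alpha^2\|D_{X,b}\|^2\le\alpha^2\|D_{X,b}+D_{S,b}\|^2-2\alpha^2D_{X,b}\bullet D_{S,b}\le(\beta+2)p\alpha\mu+2(g-g^+).$$

We sum this inequality, using $g^0\le\bar\gamma p\mu^0$ and, from (N3), $\sum_j\alpha_j\mu^j\le\mu^0/(1-\bar\sigma)$. □

Fix positive semidefinite matrices $\bar X,\bar S$ of order $p$ with $\bar X\bar S=0$, $\lambda_*:=\lambda_p(\bar X+\bar S)>0$ and $0<t:=\operatorname{rank}\bar X<p$. Call a positive semidefinite pair $(X,S)$ *close* to $(\bar X,\bar S)$ if $\|X-\bar X\|\le\lambda_*/4$ and $\|S-\bar S\|\le\lambda_*/4$.

For a close pair, let $\Pi(X)$ be the spectral projector of the $t$ largest eigenvalues of $X$. It depends smoothly on $X$. For two close pairs we have the Davis–Kahan bound [6]

$$\|\Pi(X')-\Pi(X)\|^2\le\frac8{\lambda_*^2}\|(I-\Pi(X))(X'-X)\|^2.\tag{9}$$

Indeed, the left-hand side equals $2\|Y\|^2$ for $Y=(I-\Pi(X))\Pi(X')$. Moreover $YX'-XY=(I-\Pi(X))(X'-X)\Pi(X')$, while $\|YX'\|\ge\frac34\lambda_*\|Y\|$ and $\|XY\|\le\frac14\lambda_*\|Y\|$.

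**Theorem 2** *If the leading blocks of a damped NT sequence are close to $(\bar X,\bar S)$ for $j=0,\dots,N$, then*

$$N\ge\frac{\underline\gamma\,\lambda_*^3}{14\,\bar\gamma Bp\,\lambda_1(\bar X)}\cdot\frac{\|\Pi(X_b^N)-\Pi(X_b^0)\|^2}{\mu^0}.$$

*Proof* Consider one step and drop the subscript $b$. By (N1), $X\preceq\bar\gamma\mu S^{-1}$, so

$$\lambda_{t+1}(X)\le\frac{\bar\gamma\mu}{\lambda_{p-t}(S)}\le\frac{4\bar\gamma\mu}{3\lambda_*}.$$

Also $\|X^{-1/2}\Delta XX^{-1/2}\|^2=\operatorname{tr}\big((V^{-1}D_X)^2\big)\le\|D_X\|^2/(\underline\gamma\mu)$. Therefore

$$\|(I-\Pi(X))\Delta X\|^2\le\lambda_{t+1}(X)\lambda_1(X)\frac{\|D_X\|^2}{\underline\gamma\mu}\le\frac{5\bar\gamma\lambda_1(\bar X)}{3\underline\gamma\lambda_*}\|D_X\|^2.$$

Combining this with (9) and Lemma 2, we obtain

$$\sum_{j<N}\|\Pi(X^{j+1})-\Pi(X^j)\|^2\le\frac{14\bar\gamma\lambda_1(\bar X)}{\underline\gamma\lambda_*^3}Bp\mu^0.$$

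The triangle and Cauchy–Schwarz inequalities give the claim. □

A weaker bound holds for arbitrary search directions.

**Proposition 1** *Let the pairs $(X^j,S^j)$, $j=0,\dots,N$, be close to $(\bar X,\bar S)$. Suppose that $X\bullet S\le g$ on every segment joining consecutive pairs. Then $\|\Pi(X^N)-\Pi(X^0)\|\le6N\sqrt g/\lambda_*$.*

*Proof* Let $\Pi'$ be the spectral projector of the $t$ smallest eigenvalues of $S^j$. For $X\in\{X^j,X^{j+1}\}$,
$$X\bullet S^j\ge\tfrac9{16}\lambda_*^2\,\Pi(X)\bullet(I-\Pi')=\tfrac9{32}\lambda_*^2\|\Pi(X)-\Pi'\|^2.$$
We have $X^j\bullet S^j\le g$, and the hypothesis at the midpoint gives $X^{j+1}\bullet S^j\le4g$. Thus one step moves the projector by at most $\sqrt{32g}/\lambda_*$. □

## 5 Worst-case complexity of the inner solver

We now show that both terms in Theorem 1 are attained, with a single linear constraint.

**Theorem 3** *Fix $h,\rho,\delta$ and the parameters of Algorithm 1. Consider all sub-problems with $\|\mathcal A\|\le2$ and all starting points satisfying (N1), (N2) and $\mu^0=1$. There are $n_0$ and $\varepsilon_0>0$ such that, for $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$, the worst-case number of iterations needed to reach $\mu\le\varepsilon$ is*

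$$\Theta\big(n^2+n\ln(1/\varepsilon)\big).$$

*The lower bound holds with $\zeta=0$ for every choice of admissible steps.*

*Proof* The upper bound is Theorem 1, applied to all iterations but the last. For the lower bound, take $m=1$ and

$$A_1=E_{12}+E_{21}-\frac1{\sqrt{n-2}}\sum_{i\ge3}E_{ii},\qquad X^*=nE_{11},\qquad S^*=nE_{22}.$$

Put $b=0$, $C=S^*-hX^*$ and $c=(X^*,0)$. Then $w^*=(X^*,0,S^*)$ solves both (1) and the sub-problem.

We use two starting points, each of the form $X=X_b\oplus xI$, $S=S_b\oplus sI$ with $p=2$. The data are invariant under conjugation by $I_2\oplus O$ for every orthogonal $O$. By uniqueness of the direction, all iterates keep this form. We apply Theorem 2 to the leading blocks of $(X^*,S^*)$, for which $\lambda_*=\lambda_1(\bar X)=n$. Constants in this proof are independent of $n$ and $\varepsilon$.

*The term $n^2$.* Let $U$ be the plane rotation by an angle $\phi$, and take

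$$X^0=U\operatorname{diag}(n,1/n)U^T\oplus I,\qquad S^0=(X^0)^{-1},\qquad y^0=0.$$

The initial residual has norm at most $K(\phi n+\sqrt n)$, and it never increases. By Lemma 1, all iterates satisfy $\|w^j-w^*\|\le K(\phi n+\sqrt n)$. Fix $\phi$ small and let $n$ be large. Then (N2) holds at the start, and all leading blocks are close.

If $\mu^N\le\varepsilon_0$, then (N2), Lemma 1 and (9) give
$$\|\Pi(X_b^N)-E_{11}\|\le K(\varepsilon_0+n^{-1/2})\le\phi/2$$
for suitable $\varepsilon_0$ and $n_0$. On the other hand, $\|\Pi(X_b^0)-E_{11}\|=\sqrt2\sin\phi\ge\phi$. Theorem 2 gives $N\ge\kappa n^2$.

*The term $n\ln(1/\varepsilon)$.* Start at the point with zero residual and $XS=I$. It comes from the unique minimizer of a strongly convex barrier problem, so it has the required form. All iterates then have zero residual. By Lemma 1 their leading blocks are close for large $n$, and by (9),
$$\theta:=\|\Pi(X_b)-E_{11}\|\le K\sqrt{\mu/n}.$$

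To prove the reverse inequality, we read off from (2) that

$$y=(h+\rho)X_{12}-S_{12},\qquad\sqrt{n-2}\,x=2X_{12}+\delta y,\qquad s=(h+\rho)x+\frac y{\sqrt{n-2}}.$$

Since $xs\ge\underline\gamma\mu$, these equations imply $|X_{12}|+|S_{12}|\ge\kappa\sqrt{n\mu}$. We also have $|X_{12}|\le2n\theta$ and $|S_{12}|\le2n\theta+\|S_b\Pi(X_b)\|$, where

$$\|S_b\Pi(X_b)\|^2\le\frac{\lambda_1(S_b)}{\lambda_1(X_b)}\,X_b\bullet S_b\le K\mu.$$

Thus $\theta\ge\kappa\sqrt{\mu/n}$ for large $n$.

It follows that there is a constant $M>1$ such that $\mu^{j'}\le\mu^j/M$ forces the projector to move by at least $\kappa\sqrt{\mu^j/n}$. Theorem 2, applied from iterate $j$, then gives $j'-j\ge\kappa n$. In particular, for large $n$, a single step cannot divide $\mu$ by $M$ or more.

Split the run into successive stretches, each ending as soon as $\mu$ has fallen by a factor of at least $M$. Each stretch takes at least $\kappa n$ steps and divides $\mu$ by at most $M^2$. Hence $N\ge\kappa n\lfloor\ln(1/\varepsilon)/(2\ln M)\rfloor$.

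The worse of the two starting points gives the stated bound. □

## 6 Hot starts

In this section we analyse Algorithm 2 on a fixed problem. The mechanism is a feedback: a small gap forces short steps, and removing the residual by short steps makes the gap much smaller still. We first show that an inner solve follows an almost straight path.

**Lemma 3** *Suppose that $\mathcal Q(\bar c)$ is strictly complementary. Then $\mathcal Q$ is smooth near $\bar c$. For $c,c'$ near $\bar c$, the curve $\Phi(\nu)=\mathcal P(c+\nu(c'-c))$ satisfies, uniformly in $\nu\in[0,1]$,*

$$\Phi'(\nu)=\Phi(1)-\Phi(0)+O\big(\|c'-c\|\,\|\Phi(1)-\Phi(0)\|\big).$$

*Proof* With $Z=X-S/\rho$, the sub-problem is equivalent to

$$X=[Z]_+,\qquad Z=X_c-\frac{hX+C-\mathcal A^Ty}\rho,\qquad y=y_c+\frac{b-\mathcal AX}\delta.\tag{10}$$

Strict complementarity means that $Z$ is nonsingular. There the projection is smooth, and its derivative $\mathcal D$ is self-adjoint and positive semidefinite. The linearization of (10) is

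$$dX=\mathcal D\Big(dX_c-\frac{h\,dX-\mathcal A^Tdy}\rho\Big),\qquad dy=dy_c-\frac{\mathcal A\,dX}\delta.\tag{11}$$

Eliminating $dy$ leaves the operator $I+\mathcal D(hI+\mathcal A^T\mathcal A/\delta)/\rho$. It is invertible, because a product of two positive semidefinite operators has nonnegative eigenvalues. The implicit function theorem gives smoothness.

Let $\mathcal Q(c')=(X',y',S')$ and $\mathcal K=\{(Y,0):Y\in\mathcal S^n,\ X'Y=0\}$. Adding a small element of $\mathcal K$ to $c'$ only replaces $S'$ by $S'-\rho Y$, so it leaves $\mathcal P$ unchanged. Conversely, if $dz=0$, then $dy_c=0$ and $dS=-\rho\,dX_c$, and differentiating $XS=0$ gives $X'dX_c=0$. Thus $\ker D\mathcal P(c')=\mathcal K$. The dimension of $\mathcal K$ is locally constant, so the nonzero singular values of $D\mathcal P$ are locally bounded away from zero.

Write $v=c'-c=v_1+v_2$, with $v_1\in\mathcal K$ and $v_2\perp\mathcal K$. Since $D\mathcal P(c'-(1-\nu)v_1)v_1=0$, we have

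$$\Phi'(\nu)=D\mathcal P(c'-(1-\nu)v)v=D\mathcal P(c')v_2+O(\|v\|\,\|v_2\|).$$

Finally, $\|D\mathcal P(c')v_2\|\ge\kappa\|v_2\|$, and integration over $\nu$ gives the claim. □

**Theorem 4** *Consider an infinite run of Algorithm 2, and put $d_k=\|z_{k+1}-z_k\|$. Suppose that:*

- *(H1) $z_k\to z^*$, where $w^*=(z^*,S^*)$ is a strictly complementary solution with $X^*\ne0$ and $S^*\ne0$;*
- *(H2) $\sigma_r<\liminf d_{k+1}/d_k\le\limsup d_{k+1}/d_k<1$;*
- *(H3) $\liminf\|\Pi(X_{k+1})-\Pi(X_k)\|/d_k>0$, with $\Pi$ defined by $(X^*,S^*)$.*

*Then*

$$(1-\bar\sigma)\frac{k^2}2\ln\frac1{\sigma_r}-O(k)\ \le\ \ln N_k\ \le\ \frac{k^2}2\ln\frac1{\sigma_r}+O(k).$$

*Proof* Constants may depend on the problem and the run, and $k$ is assumed large. In call $k$, the iterate $w^j$ has residual $\nu^jr_k$, where $\nu^j=\prod_{i<j}(1-\alpha_i)$. Let $\nu_k$ be the final value of this factor. By (3) and (6),

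$$\|z_{k+1}-\mathcal P(z_k)\|\le K\sigma_r^kd_k.\tag{12}$$

By (N2) at the last inner iterate,

$$\mu_{k+1}\ge\nu_k\mu_k\quad\text{whenever }n\mu_k\le\ell_k.\tag{13}$$

*Step 1: the gap is much smaller than $d_k^2$.* We have $r_{k+1}=\nu_kr_k-\Sigma(z_{k+1}-z_k)$, and so $\ell_{k+1}\le\nu_k\ell_k+Kd_k$. By (H2), $\sum d_k<\infty$. Hence $\ell_k$ converges, $\sum(1-\nu_k)\ell_k<\infty$, and $S_k$ is bounded.

Since $\mathcal Q(z_k)\to w^*$ and $S^*\ne0$, the matrix part of $\mathcal P(z_k)$ is singular. Thus (N1) and (12) give

$$\underline\gamma\mu_{k+1}\le\lambda_n(X_{k+1})\lambda_1(S_{k+1})\le K\sigma_r^kd_k.\tag{14}$$

By (H2), the ratio $\xi_k:=\sqrt{\mu_k}/d_k$ therefore tends to zero at least geometrically.

If $\lim\ell_k>0$, then $\sum(1-\nu_k)<\infty$, and (13) keeps $\mu_k$ away from zero. This contradicts (14). Hence $r_k\to0$. By Lemma 1, all inner iterates of call $k$ are close to $(X^*,S^*)$.

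*Step 2: each step removes little of the residual.* Put $\Phi(\nu)=\mathcal P(z_k+\nu\Sigma^{-1}r_k)$. Lemma 1 gives, uniformly in $j$,

$$z^j=\Phi(\nu^j)+O(\xi_kd_k).\tag{15}$$

In particular, $\Phi(1)-\Phi(0)=z_k-z_{k+1}+o(d_k)$ by (12). Since $\mathcal P$ is Lipschitz, this implies $d_k\le K\ell_k$. Thus $\mu_k/\ell_k\to0$, and (13) applies.

By Lemma 3, $\Phi'(\nu)=z_k-z_{k+1}+o(d_k)$ uniformly in $\nu$. Hence

$$\|z^j-\mathcal P(z_k)\|=(1+o(1))\nu^jd_k+O(\xi_kd_k).\tag{16}$$

Since $\Pi$ is smooth, its derivative along $\Phi$ is $\Pi(X_k)-\Pi(X_{k+1})+o(d_k)$. By (H3) and (15),

$$\|\Pi(X^{j+1})-\Pi(X^j)\|\ge\kappa(\nu^j-\nu^{j+1})d_k-K\xi_kd_k.$$

Theorem 2, applied to this single step, bounds the left-hand side by $K\sqrt{\mu_k}=K\xi_kd_k$. So there is a constant $K_1$ with

$$\nu^j-\nu^{j+1}\le K_1\xi_k\quad\text{for all }j.\tag{17}$$

*Step 3: the gap collapses.* By (12) and (16), $\nu_k\le K(\sigma_r^k+\xi_k)$. Since $\alpha_j\nu^j=\nu^j-\nu^{j+1}$, (17) gives

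$$\sum_j\alpha_j\ge\int_{\nu_k}^1\frac{d\nu}{\nu+K_1\xi_k}\ge-\ln\big(K(\sigma_r^k+\xi_k)\big).$$

By (N3),

$$\mu_{k+1}\le K(\sigma_r^k+\xi_k)^{1-\bar\sigma}\mu_k.\tag{18}$$

Together with (H2), this shows that $\xi_{k+1}/\xi_k\to0$. Thus $\xi_k=o(\sigma_r^k)$, and (18) becomes

$$\mu_{k+1}\le K\sigma_r^{(1-\bar\sigma)k}\mu_k.\tag{19}$$

*Step 4: the reverse estimate.* Let $j=N_k-1$. We claim that $\nu^j\ge\kappa\sigma_r^k$. This is clear if $\nu^j>1/2$. Otherwise (12) and (16) give $\|z^j-z_k\|\ge d_k/3$. The iterate $z^j$ fails the test (6), so $\|z^j-\mathcal P(z_k)\|\ge\kappa\sigma_r^kd_k$ by (3). The claim then follows from (16) and $\xi_k=o(\sigma_r^k)$.

By (17), we also have $\nu_k\ge\kappa\sigma_r^k$. Hence (13) gives

$$\mu_{k+1}\ge\kappa\sigma_r^k\mu_k.\tag{20}$$

*Step 5: counting iterations.* Theorem 2 with (H3), and Theorem 1 with $\gamma_k=n\mu_k/\ell_k$, yield

$$\kappa\frac{d_k^2}{\mu_k}\le N_k\le K\Big(\ln\frac{\mu_k}{\mu_{k+1}}+\frac{\ell_k^2}{\mu_k}\Big).$$

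By (H2) and (20), $\ln N_k=\ln(1/\mu_k)+O(k)$. Summing the logarithms of (19) and (20) completes the proof. □

*Remark 2* The proof shows that $\mu_k/\ell_k\to0$. No fixed $\gamma_p,\gamma_d$ can therefore admit all these hot starts.

*Remark 3* A change of search direction alone does not give polynomial counts. Replace Algorithm 1 by any solver that stops by (6) and keeps its iterates in (N1), close to $(X^*,S^*)$. Suppose that $\mu\le K\mu_k$ along all segments of call $k$. Under (H1)–(H3), (14) still holds. Proposition 1 then gives $N_k\ge\kappa/\xi_k$, which grows at least exponentially.

*Remark 4* The obstruction is absent when the data and iterates are diagonal. Let such points satisfy (N1) and tend to a strictly complementary solution, with $r\to0$ and $\zeta=0$. By (7) and (8), $\Delta w\to0$. The sum $\Delta x_i/x_i+\Delta s_i/s_i$ is bounded, and one of its terms tends to zero. Hence $\Delta x_i\Delta s_i=o(\mu)$. The full step is therefore eventually admissible, however small $\mu/\|r\|^2$ may be.

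## 7 An example of order two

It remains to show that (H1)–(H3) occur. For $\eta>0$, consider the linear SDP

$$\min_{X\in\mathcal S^2}\ -2X_{12}\quad\text{s.t.}\quad X_{11}=1,\quad X_{22}=\eta^2,\quad X\succeq0.\tag{21}$$

Here $\mathcal A\mathcal A^T=I$, and both the primal and the dual are strictly feasible. The solution is unique and strictly complementary:

$$X^*=\begin{pmatrix}1&\eta\\\eta&\eta^2\end{pmatrix},\qquad y^*=-\begin{pmatrix}\eta\\1/\eta\end{pmatrix},\qquad S^*=\begin{pmatrix}\eta&-1\\-1&1/\eta\end{pmatrix}.$$

We will use the fact that a complementary pair of order two with $X_{11}>0$ has the form

$$X=x\begin{pmatrix}1&a\\a&a^2\end{pmatrix},\qquad S=s\begin{pmatrix}a^2&-a\\-a&1\end{pmatrix}.\tag{22}$$

**Lemma 4** *Fix $\rho,\delta,\sigma_r,\tau_1$ and $z_0$. For all sufficiently small $\eta$, every sequence that starts at $z_0$, and in which each $z_{k+1}$ satisfies (6) for problem (21), has properties (H1)–(H3). Moreover, $\|z_{k+1}-z^*\|/\|z_k-z^*\|\to q$ for some $q\in(\sigma_r,1)$.*

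*Proof* We measure $z$ in the norm $\|\cdot\|_\Sigma$. By (3), the errors satisfy

$$\|z_{k+1}-\mathcal P(z_k)\|\le K\sigma_r^k\min\{1,d_k\},\tag{23}$$

with $K$ independent of $\eta$. An inexact PPM with summable errors converges whenever a solution exists [16, Th. 1]. This gives (H1).

Write $\mathcal P_\eta$ and $z_\eta^*$ to display the dependence on $\eta$, and put $f_\eta(z)=\|z-\mathcal P_\eta(z)\|$. This function is 1-Lipschitz and does not increase under $\mathcal P_\eta$. Changing $b$ amounts to shifting $y_c$, so

$$\|\mathcal P_\eta(z)-\mathcal P_{\eta'}(z)\|\le|\eta^2-\eta'^2|/\sqrt\delta\qquad(\eta,\eta'\ge0).\tag{24}$$

*Step 1: a region where $\mathcal P$ is almost affine.* Define

$$\Omega_\omega=\{z:\ \|X-E_{11}\|\le\omega,\ |y_1|\le\omega,\ y_2\le-1/\omega\}.$$

For small $\omega$ and $\eta\le\omega/2$, this convex set contains $z^*$. A centre $c\in\Omega_\omega$ lies within $O(\omega)$ of $z^*_{\eta'}$, where $\eta'=-1/y_{c,2}$. By (24), $\mathcal P(c)=c+O(\omega)$. Hence in (10),

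$$Z=\begin{pmatrix}1&1/\rho\\1/\rho&y_{c,2}/\rho\end{pmatrix}+O(\omega).$$

As $\omega\to0$, the eigenvalues $\lambda_1,\lambda_2$ of $Z$ tend to $1$ and $-\infty$, and its eigenspaces tend to the coordinate axes. In the eigenbasis, $\mathcal D$ multiplies the entries $11$, $12$ and $22$ by $1$, $\lambda_1/(\lambda_1-\lambda_2)$ and $0$. Thus $\mathcal D$ tends to the map $Y\mapsto Y_{11}E_{11}$.

By (11), $D\mathcal P$ tends uniformly on $\Omega_\omega$ to a linear map $L$ with the following properties:

- $L$ fixes the $y_2$-axis;
- $L$ annihilates the coordinates $X_{12}$ and $X_{22}$;
- $L$ maps the $(X_{11},y_1)$-plane to itself and multiplies norms there by $\vartheta=(1+1/(\rho\delta))^{-1/2}<1$.

Put $\vartheta_1=(1+\vartheta)/2$. Choose $\chi>0$ with $1-2\chi>\vartheta_1$. Take it so small that every real operator within $\chi$ of $L$ has one simple real eigenvalue above $\max\{\sigma_r,\vartheta_1\}$, all its other eigenvalues having modulus below $\vartheta_1$. Fix $\omega$ so that $\|D\mathcal P-L\|\le\chi/2$ on $\Omega_\omega$ whenever $\eta\le\omega/2$.

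*Step 2: the sequence enters this region at a time independent of $\eta$.* Suppose that $f_\eta(z)\le\omega'$ and $\eta\le\omega'$. By (2), the point $\mathcal Q(z)$ satisfies

$$X_{11}=1+O(\omega'),\quad X_{22}=O(\omega'),\quad S_{12}=-1+O(\omega'),\quad y_i=-S_{ii}+O(\omega').$$

In (22) this means $a=O(\sqrt{\omega'})$ and $sa=1+O(\omega')$. So $S_{11}\to0$ and $S_{22}\to\infty$ as $\omega'\to0$. We can therefore fix $\omega'>0$ such that these two assumptions imply $z\in\Omega_\omega$.

For a firmly nonexpansive map, the displacements along every orbit decrease to the infimal displacement [2, Cor. 2.3]. By (24), $\inf f_0=0$. Thus $f_0(\mathcal P_0^iz)\downarrow0$, uniformly on compact sets by Dini's theorem.

Choose $k_1$ so that the errors (23) from $k_1$ onwards sum to at most $\omega'/4$. For each fixed $k$, (23) and (24) confine $z_k$ to a compact set independent of $\eta\le1$ and of the sequence. Hence one integer $i$ ensures $f_0(\mathcal P_0^iz_{k_1})\le\omega'/4$ in all cases. For $k\ge k_2:=k_1+i$ we obtain

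$$f_\eta(z_k)\le\tfrac34\omega'+(i+1)\eta^2/\sqrt\delta.$$

So $z_k\in\Omega_\omega$ for all $k\ge k_2$, provided $\eta$ is small.

*Step 3: convergence is slow.* Put $e_k=z_k-z^*$. Since $f_\eta(z_k)\le\|e_k\|$, the error (23) is $O(\sigma_r^k\|e_k\|)$ for large $k$. After increasing $k_2$ independently of $\eta$, we have

$$\|e_{k+1}-Le_k\|\le\chi\|e_k\|\qquad(k\ge k_2).$$

Split $e_k=e_k'+e_k''$ orthogonally, with $e_k'$ on the $y_2$-axis. If $\|e_k''\|\le\|e_k'\|$, then

$$\|e_{k+1}''\|\le(\vartheta+2\chi)\|e_k'\|\le(1-2\chi)\|e_k'\|\le\|e_{k+1}'\|.$$

The hypothesis holds at $k=k_2$ for small $\eta$, because $y_2^*=-1/\eta$ while $z_{k_2}$ and $e_{k_2}''$ stay bounded. Fix such an $\eta$. By induction,

$$\|e_k\|\ge\kappa(1-2\chi)^k\qquad(k\ge k_2).\tag{25}$$

*Step 4: the direction converges.* We use the classical argument of Poincaré and Perron. We have $e_{k+1}=Je_k+o(\|e_k\|)$, where $J=D\mathcal P(z^*)$. Let $q>\max\{\sigma_r,\vartheta_1\}$ be the dominant eigenvalue of $J$, with eigenvector $v$.

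Write $e_k=t_kv+u_k$, with $u_k$ in the complementary invariant subspace. Choose on that subspace a norm $|\cdot|$ in which $J$ contracts by $\vartheta_1$. Then

$$t_{k+1}=qt_k+o(|t_k|+|u_k|),\qquad|u_{k+1}|\le\vartheta_1|u_k|+o(|t_k|+|u_k|).$$

If $|t_k|\le|u_k|$ for all large $k$, then $\limsup\|e_k\|^{1/k}\le\vartheta_1$, contrary to (25). So $|t_k|>|u_k|$ for arbitrarily large $k$. Since $q>\vartheta_1$, this inequality eventually persists, and $|u_k|/|t_k|\to0$. Therefore

$$e_k=t_k(v+o(1)),\qquad t_{k+1}/t_k\to q.\tag{26}$$

*Step 5: the direction turns the eigenspaces.* Differentiate $\mathcal Q$ at $z^*$ in the direction $v$, so that $dz=qv$. Computing $dX\bullet dS$ first from (2) and then from (22) gives

$$q(q-1)\|v\|_\Sigma^2=dX\bullet dS=-2xs\,(da)^2.$$

Suppose that $da=0$. Then $q=1$, and (2) gives $\mathcal A\,dX=0$ and $dS=-\mathcal A^Tdy$. The first equation forces $dx=0$. The second makes $dS$ diagonal, which forces $ds=0$ because $a=\eta\ne0$. Thus $v=0$, a contradiction.

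Hence $da\ne0$ and $q<1$. In particular, the derivative of $\Pi$ along $v$ is nonzero. By (26), $z_{k+1}-z_k=t_k((q-1)v+o(1))$. This gives (H2) and (H3), and (26) gives the last assertion in any norm. □

**Theorem 5** *Fix any parameters of Algorithm 2 and any initial point satisfying (N1). For every sufficiently small $\eta>0$, the following statements hold for problem (21).*

1. *Algorithm 2 has $N_k=\exp(\Theta(k^2))$. As $\varepsilon\to0$, it performs $\exp(\Theta(\ln^2(1/\varepsilon)))$ inner iterations before reaching $\|z_k-z^*\|\le\varepsilon$.*
2. *If every inner solve is instead started at $(I,0,I)$, with $\gamma_k$ computed from that point, then $N_k=O(k)$. The total is then $O(\ln^2(1/\varepsilon))$.*

*Proof* Since $X_k\succ0$, we have $z_k\ne z^*$, and so $\mathcal P(z_k)\ne z_k$. By Theorem 1, (N2) and Lemma 1, the inner iterates converge to $\mathcal Q(z_k)$. Thus every call terminates.

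Lemma 4 applies to both variants. Accuracy $\varepsilon$ is therefore reached after $\Theta(\ln(1/\varepsilon))$ outer iterations, and Theorem 4 gives the first statement.

In the second variant the initial residuals are bounded, so $\gamma_k$ is bounded away from zero. By (3), the test (6) holds as soon as
$$\|z-\mathcal P(z_k)\|\le\kappa\sigma_r^k\|z_k-\mathcal P(z_k)\|.$$
By (12) and (H2), the right-hand side is at least $e^{-K(k+1)}$. By Lemma 1 and (N2), it is thus enough to reach $\mu\le e^{-K(k+1)}$, with a larger $K$. Theorem 1 gives $N_k=O(k)$. □

*Remark 5* Theorem 5 does not conflict with the experiments in [4]. They use a second-order corrector, which violates (5). They also stop within 30 outer iterations, and over that range the factor $\tau_1^{-1}\sigma_r^k=10^5(0.7)^k$ in (6) still exceeds one.

## 8 Conclusions

For fixed parameters and $\mu^0=1$, the complexity bound for the inner solver of PS-SDP-IPM can be improved to order $n^2+n\ln(1/\varepsilon)$, and no further. The expectation that hot starts make the sub-problems progressively cheaper fails for the scheme of Sect. 2.3. On a well-posed problem of order two, its total iteration count grows faster than every power of $1/\varepsilon$, whereas cold starts give a polylogarithmic count.

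Both lower bounds reflect the cost of turning eigenspaces near the boundary of the cone. For damped NT steps near a strictly complementary pair, Theorem 2 gives a necessary condition for a cheap restart: its barrier parameter must be at least of the order of the squared angle through which the eigenspaces have to turn.

## References

1. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**, 140–178 (2018)
2. Baillon, J.B., Bruck, R.E., Reich, S.: On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. Houston J. Math. **4**, 1–9 (1978)
3. Cipolla, S., Gondzio, J.: Proximal stabilized interior point methods and low-frequency-update preconditioning techniques. J. Optim. Theory Appl. **197**, 1061–1103 (2023)
4. Cipolla, S., Gondzio, J.: Proximal-stabilized semidefinite programming. Comput. Optim. Appl. (2024). https://doi.org/10.1007/s10589-024-00614-3
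5. Cipolla, S., Gondzio, J., Zanetti, F.: A regularized interior point method for sparse optimal transport on graphs. Eur. J. Oper. Res. **319**, 413–426 (2024)
6. Davis, C., Kahan, W.M.: The rotation of eigenvectors by a perturbation. III. SIAM J. Numer. Anal. **7**, 1–46 (1970)
7. Deza, A., Nematollahi, E., Terlaky, T.: How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math. Program. **113**, 1–14 (2008)
8. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
9. Gondzio, J., Grothey, A.: Reoptimization with the primal-dual interior point method. SIAM J. Optim. **13**, 842–864 (2003)
10. Harish, K.: Warm-start interior-point methods for online second-order cone programming. arXiv:2607.24778 (2026)
11. Kojima, M., Megiddo, N., Mizuno, S.: A primal-dual infeasible-interior-point algorithm for linear programming. Math. Program. **61**, 263–280 (1993)
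12. Monteiro, R.D.C., Zhang, Y.: A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming. Math. Program. **81**, 281–299 (1998)
13. Nesterov, Y.E., Todd, M.J.: On the Riemannian geometry defined by self-concordant barriers and interior-point methods. Found. Comput. Math. **2**, 333–361 (2002)
14. Pougkakiotis, S., Gondzio, J.: An interior point-proximal method of multipliers for linear positive semi-definite programming. J. Optim. Theory Appl. **192**, 97–129 (2022)
15. Rangarajan, B.K.: Polynomial convergence of infeasible-interior-point methods over symmetric cones. SIAM J. Optim. **16**, 1211–1229 (2006)
16. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
17. Todd, M.J., Toh, K.C., Tütüncü, R.H.: On the Nesterov–Todd direction in semidefinite programming. SIAM J. Optim. **8**, 769–796 (1998)
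18. Todd, M.J., Ye, Y.: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252 (1996)
19. Yıldırım, E.A., Todd, M.J.: Sensitivity analysis in linear programming and semidefinite programming using interior-point methods. Math. Program. **90**, 229–261 (2001)
20. Yıldırım, E.A., Wright, S.J.: Warm-start strategies in interior-point methods for linear programming. SIAM J. Optim. **12**, 782–810 (2002)
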